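# The Best Coupling for Flow Matching at Finite Spatial Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flow matching model cannot tell apart arbitrarily close states. Lim et al. (2026) measure this effect by the Bayes risk of predicting the velocity from a state blurred at scale $\sigma$. They suggest, on empirical grounds, that the best coupling need not be optimal transport (OT). We minimize this risk over all couplings. For data on a $k$-dimensional manifold in $\mathbb R^d$ with $k\le d/2$, the least time-integrated risk is $\sigma^{1+k/d}$ up to logarithms, while OT has risk of order $\sigma$. The optimal exponent is attained by a recursive form of ReCouple that solves no assignment problem. We obtain the corresponding law for every sample size, and show that OT loses a power of $\sigma$ for all $1\le k<d$. The answer changes when only the source is blurred. OT is then within a factor of two of the best coupling, for every target, dimension and noise level.

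## 1 Introduction

Flow matching (FM) trains a velocity field on straight segments that join a Gaussian source sample $Z$ to a target sample $Y$ (Lipman et al., 2023; Liu et al., 2023). The joint law of $(Z,Y)$ is a design choice. Under the OT coupling the segments never meet, so the regression has no irreducible error. This has motivated many ways of approximating OT (Pooladian et al., 2023; Tong et al., 2024).

Lim et al. (2026) question this goal. Their method, ReCouple, sorts both marginals along a projection and solves OT only inside blocks. Their experiments show that moving closer to OT does not always help. As an explanation, they point out that segments which pass close to each other are also hard to separate, and they introduce a Bayes risk at spatial resolution $\sigma$ to capture this. They prove that the semi-discrete OT (SDOT) velocity is spatially sharp. That result does not compare OT with any other coupling, so it leaves the following question open.

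> **Which coupling has the least risk at resolution $\sigma$, and how far from it is OT?**

Our main contributions are as follows.

- **A limit for every coupling.** If the target has $n$ points that are distinguishable at scale $\sigma$, every coupling has risk at least of order $\sigma n^{-1/d}$ (Proposition 1).
- **OT is polynomially suboptimal.** On a manifold, OT has risk of order $\sigma$ however many samples are used. The same lower bound holds for ReCouple+ with a bounded number of blocks (Proposition 2).
- **Recursive coarse-graining attains the limit.** Repeating the sort-and-split step at all scales gives the optimal rate up to logarithms when $k\le d/2$. The same rates hold for the regularized objective of ReCouple++ (Theorem 1).
- **OT is a 2-approximation under source noise.** We give a sharp, dimension-free lower bound on the irreducible error of every noise-injected coupling. OT is always within a factor of two of it (Theorem 2).

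App. A discusses related work, and App. B contains the proofs.

## 2 Flow Matching at Finite Resolution

### 2.1 Three Measures of a Coupling

Let $\nu=\mathcal N(0,I_d)$, and let $(Z,Y)\sim\gamma$ couple $\nu$ with a target of finite second moment. Put
$$X_t=(1-t)Z+tY,\qquad U=Y-Z .$$
Throughout, $\xi,\xi_1,\xi_2,\xi_3$ are standard Gaussian vectors, independent of each other and of $(Z,Y)$. We write $\operatorname{mmse}(A\mid B)=\mathbb E\|A-\mathbb E[A\mid B]\|^2$.

**Irreducible error.** The least FM loss over all velocity fields is
$$\mathcal A(\gamma)=\int_0^1\operatorname{mmse}(U\mid X_t)\,dt .$$

**Resolution risk.** Let $W_t=X_t+\sigma\xi$. Integrating the Bayes risk of Lim et al. (2026) over time gives
$$\mathcal D_\sigma(\gamma)=\int_0^1\operatorname{mmse}(U\mid W_t)\,dt .$$

**Regularized loss.** With penalty weight $\lambda=2\kappa\sigma^2$, the least value of the ReCouple++ objective is
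$$\mathcal L_{\sigma,\kappa}(\gamma)=\inf_v\int_0^1\mathbb E\Big[\|v_t(X_t)-U\|^2+\kappa\|v_t(W_t)-v_t(X_t)\|^2\Big]dt .$$
By the Cauchy–Schwarz inequality,
$$\mathcal D_\sigma(\gamma)\le(1+1/\kappa)\,\mathcal L_{\sigma,\kappa}(\gamma).\tag{1}$$

### 2.2 Optimal Transport

The OT coupling $\gamma^{\rm OT}$ of $\nu$ and $\mu$ has the form $Y=\nabla\phi(Z)$, with $\phi$ convex and finite on $\mathbb R^d$ (Brenier, 1991). It attains the maximal correlation
$$w(\mu)=\max_{\gamma\in\Pi(\nu,\mu)}\mathbb E_\gamma\langle Z,Y\rangle .$$
For an empirical target it is the SDOT coupling. As the pooling factor grows, ReCouple+ converges to *Block-SDOT*, which cuts the source into parallel slabs and uses SDOT in each (Lim et al., 2026).

## 3 The Best Coupling

**Theorem 1 (The resolution law).** *Let $\mathcal M$ be a compact $C^2$ submanifold of the unit ball of $\mathbb R^d$, without boundary, of dimension $1\le k<d$. Let $\mu$ have a density on $\mathcal M$ that is bounded above and away from zero. Let the target be the empirical measure of $N$ independent samples from $\mu$, or $\mu$ itself if $N=\infty$. Put*
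$$n=\min\{N,\sigma^{-k}\}.$$
*There are $c,C,\sigma_0>0$, depending only on $\mathcal M$ and $\mu$, such that the following hold for all $\sigma<\sigma_0$ and all $N$.*

*(i) Every coupling satisfies $\mathcal D_\sigma(\gamma)\ge c\,\sigma\,n^{-1/d}$.*

*(ii) The OT coupling satisfies $c\,\sigma\le\mathcal D_\sigma(\gamma^{\rm OT})\le C\sigma$.*

*(iii) With probability at least $1-\sigma$ over the sample, there is a coupling, built from Algorithm 1, with*
$$\mathcal D_\sigma(\gamma)\le\sigma\log^C(1/\sigma)\times\begin{cases}n^{-1/d},&k\le d/2,\\ n^{1/d-1/k},&k>d/2.\end{cases}$$

*The same statements hold for $\mathcal L_{\sigma,\kappa}$, with constants that also depend on $\kappa>0$.*

For $N=\infty$ and $k\le d/2$, the optimum is therefore $\sigma^{1+k/d}$ up to logarithms. For every $k<d$, OT loses at least a factor $\sigma^{-\min\{k,d-k\}/d}$, again up to logarithms. The next three subsections give the ingredients.

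### 3.1 How Small Can the Risk Be?

Near $t=1$ the blurred state reveals $Y$ and little else, while the velocity also depends on $Z$. Suppose the source points sent to a given target point form a cell of diameter $\ell$. That cell stays unresolved for a time $\sigma/\ell$ and costs $\ell^2$ per unit time, for a total of $\sigma\ell$. With $n$ cells, $\ell$ is at least of order $n^{-1/d}$. The next result makes this precise for arbitrary couplings, including randomized ones.

**Proposition 1 (A limit for every coupling).** *If the support of the target is covered by $n$ balls of radius $\sigma$, then every coupling satisfies*
$$\mathcal D_\sigma(\gamma)\ge\frac{\sigma d}{6}\,(en)^{-1/d}-\sigma^2d .$$

### 3.2 Why OT Falls Short

Adding data makes the OT cells thinner along the manifold. It does not make them shorter in the normal directions.

**Proposition 2 (The risk of OT).**

*(a) For every target $\mu$, we have $\mathcal D_\sigma(\gamma^{\rm OT})\le4\sigma\sqrt d\;W_2(\nu,\mu)$.*

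*(b) Let $\phi:\mathbb R^d\to\mathbb R$ be convex, with $\nabla\phi\in\mathcal M$ almost everywhere. Suppose that $Y=\nabla\phi(Z)$ almost surely on the event $\|Z-z_0\|\le3a$, where $0<a\le1$. Then for all $\sigma\le1$,*
$$\operatorname{mmse}(U\mid W_t)\ge c\qquad\text{for }1-\sigma\le t\le1,$$
*where $c>0$ depends only on $\mathcal M$, $a$ and an upper bound for $\|z_0\|$.*

Part (b) needs no regularity of the OT map. It also covers Block-SDOT with a bounded number of blocks, because one slab then contains a ball of fixed radius at bounded distance from the origin.

### 3.3 Recursive ReCouple

To meet the limit we need source cells that are small in every direction. We also need different cells to stay apart as they move. We obtain both by repeating the sort-and-split step of ReCouple until each block holds one atom.

---

**Algorithm 1** Recursive ReCouple

**Require:** atoms $y_1,\dots,y_N$ with weights $p_1,\dots,p_N$; $\Lambda=\log(1/\sigma)$; $\eta=\Lambda^{-10}$.

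The root holds all atoms and the cell $Q=[-\Lambda,\Lambda]^d$. Let $\nu_Q$ be $\nu$ conditioned on $Q$. At a node with cell $C$ and $m\ge2$ atoms:

1. Let $i$ index a longest side of the bounding box of $C$. Draw $\theta=e_i+u$, with $u$ uniform on $[-\eta,\eta]^d$.
2. Sort the atoms by $\langle\theta,y\rangle$. Draw $r$ uniformly from the integers in $[m/3,2m/3]$.
3. Send the first $r$ atoms to the left child and the rest to the right child. Call the $r$-th atom the *pivot* $y_*$.
4. Choose $a$ so that the $\nu_Q$-mass of $C\cap\{\langle\theta,z\rangle\le a\}$ equals the weight of the left atoms. This is the left cell, and $C\cap\{\langle\theta,z\rangle\ge a\}$ is the right cell.
5. Recurse on both children.

**Return** the map that sends each leaf cell to its atom.

---

At time $t$, the two children of a node are separated by the moving wall $\langle\theta,x\rangle=a(t)$, where $a(t)=(1-t)a+t\langle\theta,y_*\rangle$. Indeed, for a pair $(Z,Y)$ in the node, the numbers $\langle\theta,Z\rangle-a$ and $\langle\theta,Y-y_*\rangle$ have the same sign. Hence
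$$|\langle\theta,X_t\rangle-a(t)|=(1-t)\,|\langle\theta,Z\rangle-a|+t\,|\langle\theta,Y-y_*\rangle| .\tag{2}$$
A segment comes close to a wall only if both terms on the right are small. Round cells make this rare for the first term, and the random tilt makes it rare for the second.

The next result uses no manifold structure, and it allows the blur to be adversarial.

**Proposition 3 (The risk of Recursive ReCouple).** *Let $d\ge2$, $0<k<d$ and $N\le\sigma^{-k}$. Suppose that the atoms lie in the unit ball and that, for all $i$ and all $r>0$,*
$$\Lambda^{-2}\le Np_i\le\Lambda^2,\qquad\#\{j:\|y_j-y_i\|\le r\}\le\Lambda^2(1+Nr^k).\tag{3}$$
*Let $Z\sim\nu_Q$, let $Y$ be its image under Algorithm 1, and put $\varepsilon=2\sigma\Lambda^2$. For $\sigma<\sigma_0(d,k)$ there are fields $f_t$, depending on the tree, such that*
$$\mathbb E\int_0^1\sup_{\|e\|\le\varepsilon}\|f_t(X_t+e)-U\|^2\,dt\le\Lambda^{C}\sigma N^{-1/d}\max\{1,N^{2/d-1/k}\}.$$
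*Here $C=C(d,k)$, and the expectation is over $Z$ and the tree.*

### 3.4 When Is OT Nearly the Best?

The lower bound for OT in Proposition 2 comes from times close to $1$. So consider a blur that shrinks in proportion to $1-t$. This is what noise injection does (Hui et al., 2025; Noise-ReCouple in Lim et al., 2026). For $0<\beta\le1$, let $\gamma_\beta$ be the law of $(Z_\beta,Y)$, where
$$Z_\beta=\sqrt{1-\beta}\,Z+\sqrt\beta\,\xi .$$

**Theorem 2 (OT is a 2-approximation under source noise).** *For every dimension $d$, every $\mu\in\mathcal P_2(\mathbb R^d)$, every $\beta\in(0,1]$ and every coupling $\gamma\in\Pi(\nu,\mu)$,*
$$\tfrac12\,\mathcal A(\gamma^{\rm OT}_\beta)\le\big(1-\sqrt{1-\beta}\big)\,w(\mu)\le\mathcal A(\gamma_\beta).$$
*The coefficient in the second inequality is the best possible for each $\beta$.*

The competitor $\gamma$ is arbitrary. It may come from Reflow, from a model-aligned rule, or from Algorithm 1.

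## 4 Conclusion

Lim et al. (2026) proposed that coupling design is a matter of matching resolutions. Theorem 1 confirms this for their own criterion. For $k\le d/2$, a rate-optimal coupling gives each distinguishable target point one round source cell, and OT does not. Theorem 2 shows that OT cannot be beaten by more than a factor of two when only the source is blurred.

These results have several limits.

- The optimal exponent for $d/2<k<d$ remains open, as do the logarithmic factors.
- Theorem 1 is a fixed-dimension statement. If $N\le e^d$, $\mathbb E\|Y\|^2\le d$ and $\sigma$ is below a universal constant, then Propositions 1 and 2(a) put SDOT within a universal constant factor of the optimum. A large gain therefore needs $\log N\gg d$.
- We study regression risks. We make no claim about the sample quality of trained networks.

## References

- G. Aishwarya and D. Li. The Kneser–Poulsen phenomena for entropy. *IMRN*, 2025.
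- M. Ajtai, J. Komlós and G. Tusnády. On optimal matchings. *Combinatorica*, 1984.
- S. Balakrishnan. The fundamental limits of valid transport map estimation. arXiv:2606.30574, 2026.
- J.-D. Benamou and Y. Brenier. A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numer. Math.*, 2000.
- S. Boïté, J. Delon and K. Nadjahi. Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174, 2026.
- Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 1991.
- D. Cordero-Erausquin. On matrix-valued log-concavity and related Prékopa and Brascamp–Lieb inequalities. arXiv:1801.04862, 2018.
- S. Dasgupta and Y. Freund. Random projection trees and low dimensional manifolds. *STOC*, 2008.
- B. Genest, N. Bonneel, V. Nivoliers and D. Coeurjolly. BSP-OT: Sparse transport plans between discrete measures in loglinear time. *ACM Trans. Graph.*, 2025.
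- D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- K.-H. Hui et al. Not-so-optimal transport flows for 3D point cloud generation. *ICLR*, 2025.
- R. Kaufman. On Hausdorff dimension of projections. *Mathematika*, 1968.
- S. H. Lim, A. Gupta, M. W. Mahoney and N. B. Erichson. Coarse-graining optimal transport for rollout-free post-training of flow matching. arXiv:2610.41269, 2026.
- Y. Lipman et al. Flow matching for generative modeling. *ICLR*, 2023.
- X. Liu, C. Gong and Q. Liu. Flow straight and fast. *ICLR*, 2023.
- L. Nurbekyan, A. Iannantuono and A. Oberman. No-collision transportation maps. *J. Sci. Comput.*, 2020.
- E. Pierret, J. Hertrich, S. Hurault and J. Delon. Tessellations of semi-discrete flow matching. arXiv:2605.07513, 2026.
- A.-A. Pooladian et al. Multisample flow matching. *ICML*, 2023.
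- H. Raufi. Log concavity for matrix-valued functions and a matrix-valued Prékopa theorem. arXiv preprint, 2013.
- A. Tong et al. Improving and generalizing flow-based generative models with minibatch optimal transport. *TMLR*, 2024.
- I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv preprint, 2026.
- [IE] Information, estimation and the sub-Gaussian comparison theorem. arXiv:2612.31552.
- [SB] Symmetry breaking and phase transitions in Gaussian noise stability. arXiv:2612.31389.
- [SG] Synthetic geometry of measure-valued maps. arXiv:2612.50625.

# Appendix

## A Related Work

**OT couplings and their realization.** Hui et al. (2025) and Lim et al. (2026) give empirical evidence that OT supervision can be hard to learn. The latter also prove the lower bound $\max\{1/t,1/(1-t)\}$ on the Lipschitz constant of the SDOT field. Boïté et al. (2026) analyze minibatch plans, and Pierret et al. (2026) study the cells of semi-discrete FM. Balakrishnan (2026) separates optimal from non-optimal maps in terms of statistical estimation. We know of no earlier work that minimizes a finite-resolution FM risk over all couplings.

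**Recursive matchings.** Matching by recursive splitting goes back to Ajtai et al. (1984), and Genest et al. (2025) use it to build fast transport plans. Nurbekyan et al. (2020) showed that such maps avoid collisions. Randomized splits of manifold data appear in Dasgupta and Freund (2008), and our averaging over directions follows Kaufman (1968). What is new here is the bound on near-collisions, and the conclusion that a recursive matching can outperform the OT plan and be rate-optimal.

**Gaussian inequalities.** Theorem 2 uses two lemmas for which we claim no novelty. Lemma 1 is a finite-noise form of the fact that Brenier rearrangement does not increase Gaussian nuclear-norm variation [SG]. It rests on a concavity property that appears in [SB]. Lemma 2 compares maximal correlation with an integrated estimation error, as in the Bayesian approach to majorizing measures (Zadik, 2026; [IE]). Its contraction step is in the spirit of Aishwarya and Li (2025). We prove both lemmas in the form that we need.

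## B Theoretical Results and Proofs

### B.1 Proof of Proposition 1

**Step 1: Split the observation.** Let $V=Y+\sigma\xi_1/\sqrt2$, and define
$$m(r)=d^{-1}\operatorname{mmse}(Z\mid V,\ rZ+\xi_2).$$
For $r=\sqrt2(1-t)/\sigma$, the vector
$$tV+\frac{\sigma}{\sqrt2}(rZ+\xi_2)+\sigma\sqrt{\frac{1-t^2}{2}}\,\xi_3$$
has the same joint law with $(Z,Y)$ as $W_t$. Hence
$$\int_0^1\operatorname{mmse}(Z\mid W_t)\,dt\ge\frac{\sigma d}{\sqrt2}\int_0^{\sqrt2/\sigma}m(r)\,dr.\tag{4}$$

**Step 2: Bound the information.** Let $\widehat Y$ be the center of a covering ball that contains $Y$. By data processing and the capacity bound for the Gaussian channel,
$$I(Z;V)\le I(Y;V)\le H(\widehat Y)+\sigma^{-2}\,\mathbb E\|Y-\widehat Y\|^2\le\log(en).$$
The I-MMSE formula (Guo et al., 2005), applied conditionally on $V$, gives
$$I(Z;rZ+\xi_2\mid V)=d\int_0^ru\,m(u)\,du .$$
By the Gaussian rate-distortion bound, an observation that carries information $I$ about $Z$ leaves error at least $d\,e^{-2I/d}$. With $\ell=(en)^{-1/d}$, we obtain
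$$m(r)\ge\ell^2\exp\Big(-2\int_0^ru\,m(u)\,du\Big).$$

**Step 3: Integrate.** The claim is trivial if $\ell\le\sigma$, so assume $\ell>\sigma$. Put $J=\int_0^{1/\ell}m(r)\,dr$. If $J\le\ell/2$, then $m(r)\ge\ell^2e^{-r\ell}$ on $[0,1/\ell]$. This gives $J\ge(1-1/e)\ell$, a contradiction. So $J>\ell/2$, and the right side of (4) is at least $\sigma d\ell/(2\sqrt2)$.

Finally, $Z=W_t-tU-\sigma\xi$ implies
$$\operatorname{mmse}(Z\mid W_t)\le2\operatorname{mmse}(U\mid W_t)+2\sigma^2d .$$
The claim follows because $4\sqrt2<6$. $\square$

### B.2 Proof of Proposition 2

**Proof of (a).** Two pairs in the support of $\gamma^{\rm OT}$ satisfy $\langle\Delta Z,\Delta Y\rangle\ge0$. Therefore
$$\|\Delta X_t\|^2\ge\min\{t,1-t\}^2\big(\|\Delta Z\|^2+\|\Delta Y\|^2\big)\ge\min\{t,1-t\}^2\|\Delta U\|^2 .$$
By Kirszbraun's theorem, $U=v_t(X_t)$ for a field $v_t$ on $\mathbb R^d$ with Lipschitz constant $1/\min\{t,1-t\}$. Using the better of $v_t$ and the zero field,
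$$\operatorname{mmse}(U\mid W_t)\le\min\Big\{W_2^2(\nu,\mu),\ \frac{\sigma^2d}{\min\{t,1-t\}^2}\Big\}.$$
Integrating over $t$ proves (a).

**Proof of (b).** Every subdifferential $\partial\phi(z)$ is the convex hull of limits of gradients, so it is the convex hull of $\partial\phi(z)\cap\mathcal M$. In particular, $\phi$ is $1$-Lipschitz. Write $T=\nabla\phi$.

**Step 1: A large set on which $T$ is Lipschitz.** We use the contact set of the Alexandrov–Bakelman–Pucci method. Let $E$ be the set of points that maximize $\phi(\cdot)-\|\cdot-x\|^2/(2a)$ for some $x$ with $\|x-z_0\|\le a$. The set $E$ is compact. At such a point $z$, the function $\phi$ is differentiable, $x=z-aT(z)$, and
$$\phi(z+h)\le\phi(z)+\langle T(z),h\rangle+\|h\|^2/(2a)\qquad\text{for all }h.$$
In particular, $\|z-z_0\|\le2a$.

Let $y=T(z)$, and let $y'\in\partial\phi(z')$ for an arbitrary $z'$. Take $h=a(y'-y)$, and use $\phi(z+h)\ge\phi(z')+\langle y',z+h-z'\rangle$. This gives
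$$\phi(z)-\phi(z')-\langle y',z-z'\rangle\ge\tfrac a2\|y'-y\|^2 .$$
Adding $\phi(z')-\phi(z)-\langle y,z'-z\rangle\ge0$, we get
$$\langle z'-z,\,y'-y\rangle\ge\tfrac a2\|y'-y\|^2.\tag{5}$$
So $T$ is $(2/a)$-Lipschitz on $E$. The $3$-Lipschitz map $z\mapsto z-aT(z)$ sends $E$ onto a ball of radius $a$. Hence $\operatorname{vol}(E)\ge c$.

**Step 2: $T$ is constant in normal directions.** Since $\mathcal M$ is compact and $C^2$, there is $L$ such that $|\langle\mathbf n,y'-y\rangle|\le L\|y'-y\|^2$ for all $y,y'\in\mathcal M$ and every unit normal $\mathbf n$ at $y$. Take $z'=z+b\,\mathbf n$ with $0<b<a/(2L)$. By (5), the only point of $\partial\phi(z')\cap\mathcal M$ is $y$. Thus $T(z')=y$.

Cover $\mathcal M$ by finitely many compact patches, each with a Lipschitz unit normal field $\mathbf n$. For one patch, the set $E'$ of points of $E$ mapped into it has volume at least $c$. Fix $b\le a$ as above, small enough that $z\mapsto b\,\mathbf n(T(z))$ is $\frac12$-Lipschitz on $E'$. Put
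$$\Psi(z)=z+b\,\mathbf n(T(z)).$$
Then $T\circ\Psi=T$ on $E'$, the inverse of $\Psi$ is $2$-Lipschitz, and $\Psi(E')$ lies in the ball $B$ of radius $3a$ about $z_0$.

**Step 3: A two-point bound.** Fix $t\ge1-\sigma$ and a predictor $f$. Let $R(z)$ be its mean squared error given $Z=z$ and $Y=T(z)$. For $z\in E'$, the velocities at $z$ and $\Psi(z)$ are at distance $b$. The two laws of $W_t$ are Gaussians with covariance $\sigma^2I$ and means at distance at most $\sigma$, so their total variation distance is below $1/2$. Therefore
$$R(z)+R(\Psi(z))\ge b^2/4 .$$
Integrating over $E'$ gives $(1+2^d)\int_BR\ge b^2\operatorname{vol}(E')/4$. The density of $\nu$ is bounded below on $B$, which completes the proof. $\square$

### B.3 Proof of Proposition 3

We write $A\lesssim B$ for $A\le\Lambda^CB$ with $C=C(d,k)$, and take $\sigma$ small. Put
$$\ell=N^{-1/d},\qquad\Gamma=\max\{1,N^{2/d-1/k}\}.$$
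Since $\sigma\le N^{-1/k}$, we have
$$\sigma\le\ell,\qquad\sigma\le\Gamma\ell^2.\tag{6}$$
The tree has depth at most $3k\Lambda$. We proceed in six steps.

**Step 1: Cells are nearly boxes.** Let the bounding box of a cell $C$ have sides $h_1,\dots,h_d$, and put $h=\max_ih_i$. Call the box obtained by shortening each side by $d\eta h$ at both ends the *inner box*. We claim that $C$ contains its inner box.

The cell is defined by constraints $\pm\langle e_i+u,z\rangle\le a$ with $\|u\|_\infty\le\eta$. Consider one with the plus sign; the other case is symmetric. Let $z^*\in C$ have maximal $i$-th coordinate. For $z$ in the inner box,
$$\langle e_i+u,\,z-z^*\rangle\le-d\eta h+d\eta h=0 .$$
So $z$ satisfies the constraint, and the claim follows.

Put $K=72\Lambda^6$, and call $C$ *round* if $\min_ih_i\ge h/K$. The Gaussian log-density is $\Lambda$-Lipschitz on $[-\Lambda,\Lambda]$. Conditioned on a subinterval $J$, the Gaussian therefore has density at most
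$$e/\min\{|J|,1/\Lambda\}\le6\Lambda^2/|J| .$$
It follows that the inner box of a round cell carries at least a fraction $1-12d^2\Lambda^2\eta K\ge\frac12$ of the mass of the bounding box. On the bounding box the coordinates are independent. Conditioning on all but the $i$-th coordinate shows that, for a round cell, every interval $J$ and every $\theta$ with $\theta_i\ne0$,
$$\nu\big(\langle\theta,z\rangle\in J\mid C\big)\le\frac{12\Lambda^2|J|}{|\theta_i|\,h_i}.\tag{7}$$

**Step 2: Every cell is round.** Suppose a round cell is split along its longest side $i$, and let $h_j'$ be the sides of a child. By (3), the child has at least a fraction $1/(3\Lambda^4)$ of the mass. Applying (7) with $\theta=e_i$ gives $h_i'\ge2h/K$.

Consider the left child; the right one is symmetric. It contains a point $z^*$ whose $i$-th coordinate exceeds the lower end of the parent's box by at least $h_i'\ge2d\eta h$. Comparing with $z^*$ as in Step 1, the child contains the whole lower $i$-face of the parent's inner box. Hence, for $j\ne i$,
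$$h_j'\ge h_j-2d\eta h\ge(1-2d\eta K)\,h_j .$$
By induction, a cell at depth $q$ has $\min_ih_i/h\ge(2/K)(1-2d\eta K)^q$. This is at least $1/K$ for $q\le3k\Lambda$, so the induction continues through the whole tree.

We record two consequences. Write $h_v$ for the longest side at node $v$. The inner box has volume $\gtrsim h_v^d$. So any family of nodes whose cells have disjoint interiors satisfies
$$\sum_vh_v^d\lesssim1.\tag{8}$$
Also, every cell has mass $\gtrsim1/N$, so all its sides are $\gtrsim\ell$. Apply (7) to the leaf of $y_j$. For every realization of the tree, every splitting direction $\theta$, and all $a$ and $x>0$,
$$\mathbb P\big(Y=y_j,\ |\langle\theta,Z\rangle-a|\le x\big)\lesssim N^{-1}\min\{1,x/\ell\}.\tag{9}$$

**Step 3: The predictor.** Given a point $x$ and a time $t$, start at the root. At an internal node, stop if $|\langle\theta,x\rangle-a(t)|\le2\varepsilon$. Otherwise move to the child on the side of $x$. Let $v$ be the final node. Let $y_v$ be its pivot, or its atom if $v$ is a leaf, and let $z_v$ be a fixed point of its cell. Set
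$$f_t(x)=\begin{cases}(y_v-x)/(1-t),&\text{if }t\le\frac12,\text{ or if }v\text{ is a leaf and }(1-t)h_v\ge\varepsilon,\\(x-z_v)/t,&\text{otherwise.}\end{cases}$$

Now take $x=X_t+e$ with $\|e\|\le\varepsilon$. Since $\|\theta\|\le2$, every move goes to the child that contains $(Z,Y)$. By (2), a stop at an internal node $v$ can happen only on the event
$$\mathcal E_{v,t}=\big\{(Z,Y)\text{ is in node }v,\ \ (1-t)|\langle\theta,Z\rangle-a|\le4\varepsilon,\ \ t|\langle\theta,Y-y_v\rangle|\le4\varepsilon\big\}.$$
This event does not depend on $e$.

We have $U=(Y-X_t)/(1-t)=(X_t-Z)/t$. So the two formulas for $f_t$ have errors at most
$$\frac{\|Y-y_v\|+\varepsilon}{1-t}\qquad\text{and}\qquad\frac{\sqrt d\,h_v+\varepsilon}{t},$$
respectively. The second formula is used only for $t>\frac12$, where its error is $\lesssim h_v$ by (6). Let $h_{\rm leaf}$ be the longest side of the leaf that contains $Z$. Then
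$$\sup_e\|f_t(X_t+e)-U\|^2\lesssim\begin{cases}\varepsilon^2+\sum_v\mathbf 1_{\mathcal E_{v,t}}\|Y-y_v\|^2,&t\le\frac12,\\[2pt] \min\{h_{\rm leaf},\,\varepsilon/(1-t)\}^2+\sum_v\mathbf 1_{\mathcal E_{v,t}}h_v^2,&t>\frac12,\end{cases}$$
where the sums run over internal nodes.

The terms outside the sums integrate to $\lesssim\sigma^2+\sigma h_{\rm leaf}$. By (3), (8) and Hölder's inequality, $\mathbb Eh_{\rm leaf}\lesssim\ell$. So these terms contribute $\lesssim\sigma\ell$.

**Step 4: Averaging over one split.** Condition on the tree above an internal node $v$. This fixes its cell and its set $S_v$ of $m_v$ atoms. Write $r_{ij}=\|y_i-y_j\|$.

The interval $[m_v/3,2m_v/3]$ contains at least $m_v/4$ integers. So, given $\theta$, each atom is the pivot with probability at most $4/m_v$. Next, condition on all coordinates of $u$ except one in which $y_i-y_j$ is largest. This gives
$$\mathbb P\big(|\langle\theta,y_i-y_j\rangle|\le x\big)\lesssim\min\{1,x/r_{ij}\}.$$
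The bound (9) holds whatever splits are made below $v$. Hence, for any nonnegative function $g$,
$$\mathbb E\big[\mathbf 1_{\mathcal E_{v,t}}\,g(\|Y-y_v\|)\big]\lesssim\min\Big\{1,\frac{\sigma}{(1-t)\ell}\Big\}\frac1{Nm_v}\sum_{i,j\in S_v}g(r_{ij})\min\Big\{1,\frac{\sigma}{t\,r_{ij}}\Big\}.\tag{10}$$

**Step 5: Early times.** Let $t\le\frac12$ and $g(r)=r^2$. Since $r_{ij}\le2$, the right side of (10) is
$$\lesssim\frac{m_v}{N}\,\frac\sigma\ell\,\min\{1,\sigma/t\}.$$
The $m_v$ sum to at most $N$ at each depth. Integrating over $t$ and summing over all nodes gives $\lesssim\sigma^2/\ell$. By (6), this is at most $\Gamma\sigma\ell$.

**Step 6: Late times.** Let $t>\frac12$ and $g=1$. Fix $i\in S_v$, and let $r_{(q)}$ be the $q$-th smallest of the distances $r_{ij}$ with $j\in S_v$. By (3) and $N\le\sigma^{-k}$,
$$r_{(q)}\ge\sigma\,\big(q/(2\Lambda^2)\big)^{1/k}\qquad\text{for }q\ge2\Lambda^2 .$$
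Therefore
$$\sum_{j\in S_v}\min\{1,\sigma/r_{ij}\}\lesssim\sum_{q\le m_v}q^{-1/k}\le\Gamma\sum_{q\le m_v}q^{-2/d}\lesssim\Gamma\,m_v^{1-2/d}.$$
Multiply (10) by $h_v^2$ and integrate over $t$. The node $v$ then contributes
$$\lesssim\frac{\Gamma\sigma}{N\ell}\,h_v^2\,m_v^{1-2/d}.$$
At each depth, Hölder's inequality and (8) give
$$\sum_vh_v^2\,m_v^{1-2/d}\le\Big(\sum_vh_v^d\Big)^{2/d}\Big(\sum_vm_v\Big)^{1-2/d}\lesssim N\ell^2 .$$
Summing over depths gives $\lesssim\Gamma\sigma\ell$. Together with Steps 3 and 5, this proves the proposition. $\square$

### B.4 Proof of Theorem 1

**Proof of (i).** The support is covered by $Cn$ balls of radius $\sigma$. Also $n^{-1/d}\ge\sigma^{k/d}$ and $k<d$. So the term $\sigma^2d$ in Proposition 1 is negligible for small $\sigma$. Inequality (1) transfers the bound to $\mathcal L_{\sigma,\kappa}$.

**Proof of (ii).** For $\mathcal D_\sigma$, this is Proposition 2 with $z_0=0$ and $a=1$. For $\mathcal L_{\sigma,\kappa}$, the lower bound follows from (1). For the upper bound, use the Lipschitz field of App. B.2 when $\sigma\le t\le1-\sigma$, and the zero field otherwise.

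**Proof of (iii).** Balls of radius $r\le2$ centered on $\mathcal M$ have $\mu$-mass of order $r^k$. We first choose atoms that satisfy (3).

- If $N\le\sigma^{-k}$, use the samples themselves. The number of other samples within distance $r$ of a given one is binomial, with mean at most $CNr^k$. Apply a Chernoff bound and a union bound over the samples and the dyadic radii in $[\sigma,2]$. This gives (3) with probability at least $1-\sigma$. Smaller radii follow because $N\sigma^k\le1$.
- If $N>\sigma^{-k}$, use a maximal $s$-separated subset of $\mathcal M$, where $s=\sigma\Lambda^{2/k}$. It has of order $\sigma^{-k}\Lambda^{-2}$ points, and at most $C(1+(r/s)^k)$ of them lie in any ball of radius $r$. Weight each point by the target mass of its Voronoi cell. Each cell has $\mu$-mass of order $s^k$, so its expected sample count is at least $c\Lambda^2$. By a Chernoff bound, (3) holds with probability at least $1-\sigma$.

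Now draw $Z\sim\nu$. If $Z\in Q$, let $Y'$ be its image under Algorithm 1. Otherwise draw $Y'$ independently from the weighted atoms. In the first case above, put $Y=Y'$. In the second, draw $Y$ from the target conditioned on the Voronoi cell of $Y'$. Then $(Z,Y)$ has the right marginals, and $\|Y-Y'\|\le\sigma\Lambda^2$.

Fix a tree that satisfies the bound of Proposition 3. Project the values of $f_t$ onto the ball of radius $\sqrt d\,\Lambda+1$, which does not increase the error in that bound. On the event $\{Z\in Q,\ \|\xi\|\le\Lambda\}$, both $X_t$ and $W_t$ lie within $\varepsilon$ of $(1-t)Z+tY'$. The complement has probability at most $Ce^{-\Lambda^2/4}$, so it contributes $O(\sigma^2)$. Thus
$$\int_0^1\mathbb E\big[\|f_t(X_t)-U\|^2+\|f_t(W_t)-U\|^2\big]\,dt\le\Lambda^C\sigma\,n^{-1/d}\max\{1,n^{2/d-1/k}\}.$$
This bounds $\mathcal D_\sigma$. After multiplication by $1+2\kappa$, it also bounds $\mathcal L_{\sigma,\kappa}$. $\square$

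### B.5 Two Gaussian Lemmas

In this subsection $Y=y_I$ takes finitely many values, each with positive probability, and $G$ is a standard Gaussian vector. For a kernel $\pi_i(z)=\mathbb P(I=i\mid Z=z)$, put
$$p(x,t)=\mathbb E\,\pi(x+\sqrt t\,G),\qquad\text{so that}\qquad\partial_tp=\tfrac12\Delta p .$$
Both proofs use the following consequence of Itô's formula. If $F$ is bounded and continuous on $\mathbb R^d\times[\tau,1]$, is smooth for $t>\tau$, and satisfies $\partial_tF\le\frac12\Delta F$ there, then
$$F(0,1)\le\mathbb E\,F(\sqrt{1-\tau}\,G,\tau).\tag{11}$$

We also use one cited theorem. A smooth function $g$ with positive definite matrix values is *N-log-concave* if, for all vectors $u_j$,
$$\Theta_g(u):=\sum_{j,l}\langle\partial_j\partial_lg\,u_j,u_l\rangle-\Big\|g^{-1/2}\sum_j\partial_jg\,u_j\Big\|^2\le0 .$$
Raufi's theorem states that integrating out some of the variables preserves this property, provided the integral converges (Raufi, 2013; Cordero-Erausquin, 2018, Theorem 1). Direct substitution shows that the property is also preserved by composition with a linear map and by multiplication with a Gaussian density.

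**Lemma 1.** *For any coupling $(Z,Y)$ and $0<\tau\le1$, let $V=\sqrt{1-\tau}\,Z+\sqrt\tau\,\xi_1$. Then $\mathbb E\,w(\operatorname{Law}(Y\mid V))\ge\sqrt\tau\,w(\mu)$.*

*Proof.* Label the atoms $y_0,\dots,y_m$, and translate so that $y_0=0$. Let $K$ be the Gram matrix of $y_1,\dots,y_m$, and let $p=(p_1,\dots,p_m)$ be their weights. By Kantorovich duality, with $X\sim\mathcal N(0,K)$,
$$w(\mu)=w(p,K)=\min_{h\in\mathbb R^m}\big\{\mathbb E\max(0,X_1+h_1,\dots,X_m+h_m)-\langle p,h\rangle\big\}.$$
This is continuous in $K$, uniformly in $p$.

**Step 1: $w$ is concave in $K$.** Replace the maximum by $S(X+h)$, where $S(x)=\log(1+\sum_ie^{x_i})$, and call the resulting minimum $\widetilde w(p,K)$. Since $\delta\,\widetilde w(p,K/\delta^2)\to w(p,K)$ as $\delta\to0$, it suffices to show that $\widetilde w$ is concave on $K\succ0$.

Let $A$ be symmetric, let $D=\sum_{i,j}A_{ij}\partial_i\partial_j$, and let $u(h)=\mathbb ES(X+h)$. The derivative of $u$ with respect to $K$ in the direction $A$ is $\frac12Du$. At the minimizing $h$, therefore,
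$$4\,\frac{d^2}{ds^2}\widetilde w(p,K+sA)\Big|_{s=0}=D(Du)-\big\|(\nabla^2u)^{-1/2}\nabla Du\big\|^2=\Theta_{\nabla^2u}(A).$$
Here $\Theta$ is evaluated on the columns of $A$. Since $\nabla^2u(h)=\mathbb E\,g(X+h)$ with $g=\nabla^2S$, Raufi's theorem reduces the claim to the N-log-concavity of $g$.

Because $g$ is a Hessian, $\Theta_g$ depends only on the symmetric part of its argument. Put $q=\nabla S$, so that $g=\operatorname{diag}(q)-qq^\top$, and put $f=(A_{ii})_i-2Aq$. Then
$$\nabla DS=gf,\qquad D(DS)=\langle gf,f\rangle-2\operatorname{tr}(AgAg).$$
Hence $\Theta_g(A)=-2\operatorname{tr}(AgAg)\le0$.

**Step 2: Heat flow.** By continuity we may assume $K\succ0$. The expected maximum is then smooth in $h$, with a positive definite Hessian $L$ at the minimizer. We have $\nabla_p^2w=-L^{-1}$ and $\nabla_Kw=L/2$. Homogeneity gives $\operatorname{tr}(LK)=w$.

Evaluate these quantities at $p(x,t)$. Put
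$$M=\sqrt t\,\nabla_xp=\mathbb E\big[\pi(x+\sqrt t\,G)\,G^\top\big],\qquad B=L^{-1}M .$$
Regard the rows of $B$, together with $0$, as new atoms. Then $\operatorname{tr}(B^\top M)$ is the correlation of one coupling of $G$ with these atoms. By Step 1,
$$\operatorname{tr}(M^\top L^{-1}M)\le w(p,BB^\top)\le w+\tfrac12\operatorname{tr}\big(L(BB^\top-K)\big)=\tfrac12w+\tfrac12\operatorname{tr}(M^\top L^{-1}M).$$
Thus $F(x,t)=w(p(x,t),K)/\sqrt t$ satisfies
$$\partial_tF-\tfrac12\Delta F=\frac{\operatorname{tr}(M^\top L^{-1}M)-w}{2t^{3/2}}\le0 .$$
The law of $I$ given $V$ is $p(\sqrt{1-\tau}\,V,\tau)$, so (11) is the claim. $\square$

**Lemma 2.** $\displaystyle w(\mu)\le\int_0^\infty\operatorname{mmse}(Y\mid sY+\xi)\,ds$.

*Proof.* Let $E(s)$ be the maximum of $s\,\mathbb E\langle Z,Y\rangle-I(Z;Y)$ over couplings, and let $I^*(s)$ be the mutual information at the maximizer. The envelope theorem gives $(E(s)/s)'=I^*(s)/s^2$. Moreover, $E(s)/s$ tends to $0$ as $s\to0$ and to $w(\mu)$ as $s\to\infty$. Together with the I-MMSE formula and Fubini's theorem, this gives
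$$w(\mu)=\int_0^\infty\frac{I^*(s)}{s^2}\,ds,\qquad\int_0^\infty\operatorname{mmse}(Y\mid sY+\xi)\,ds=\int_0^\infty\frac{I(Y;sY+\xi)}{s^2}\,ds .$$
It suffices to prove $I^*(s)\le I(Y;sY+\xi)$.

Put $a_i=sy_i$. The maximizer is an entropic OT plan, with kernel $\pi_i(z)=c_i\exp(\langle a_i,z\rangle-\phi(z))$ for a convex $\phi$. Let $\phi_t(x)=-\log\mathbb E\,e^{-\phi(x+\sqrt tG)}$. Then $0\preceq\nabla^2\phi_t\preceq I_d/t$, where the lower bound is Prékopa's theorem. Completing the square gives
$$b_i:=\nabla_x\log p_i(x,t)=a_i-\nabla\phi_t(x+ta_i).$$
Consequently $\|b_i-b_j\|\le\|a_i-a_j\|$.

Let $F(x,t)$ be the conditional entropy of $I$ given $O=\sqrt t\,a_I+\xi$, when $I$ has prior $p(x,t)$. For a fixed prior, the $t$-derivative of this entropy is $-\frac12\operatorname{mmse}(a_I\mid O)$. Its second derivative in the prior, in a direction $(p_i\zeta_i)_i$, is $-\operatorname{mmse}(\zeta_I\mid O)$. Hence
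$$\partial_tF-\tfrac12\Delta F=\tfrac12\operatorname{mmse}(b_I\mid O)-\tfrac12\operatorname{mmse}(a_I\mid O)\le0 .$$
The inequality holds because a variance is half the mean squared distance between two independent copies. Now (11) with $\tau=0$ reads $H(I\mid sY+\xi)\le H(I\mid Z)$, as required. $\square$

### B.6 Proof of Theorem 2

Put $\rho=\sqrt{1-\beta}$.

**Step 1: The bound for OT.** For any coupling, $\mathcal A$ equals the quadratic cost minus the kinetic energy of the marginal velocity. That energy is at least $W_2^2(\nu,\mu)$ (Benamou and Brenier, 2000). The coupling $\gamma^{\rm OT}_\beta$ has correlation $\rho\,w(\mu)$. Hence
$$\mathcal A(\gamma^{\rm OT}_\beta)\le\mathbb E\|Y-Z_\beta\|^2-W_2^2(\nu,\mu)=2(1-\rho)\,w(\mu).$$

**Step 2: The lower bound for finite targets.** The identity $U=(Y-X_t)/(1-t)$ and the substitution $s=t/(1-t)$ give
$$\mathcal A(\gamma_\beta)=\int_0^\infty\operatorname{mmse}(Y\mid Z_\beta+sY)\,ds.\tag{12}$$
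Add the noise in two equal stages:
$$V=\sqrt\rho\,Z+\sqrt{1-\rho}\,\xi_1,\qquad Z_\beta=\sqrt\rho\,V+\sqrt{1-\rho}\,\xi_2 .$$
Revealing $V$ can only reduce the error. Given $V$, the remaining observation is $sY+\sqrt{1-\rho}\,\xi_2$, whose noise is independent of $(V,Y)$. Rescale $s$, apply Lemma 2 conditionally on $V$, and then apply Lemma 1 with $\tau=1-\rho$:
$$\mathcal A(\gamma_\beta)\ge\sqrt{1-\rho}\;\mathbb E\,w(\operatorname{Law}(Y\mid V))\ge(1-\rho)\,w(\mu).$$

**Step 3: General targets.** Approximate $Y$ in $L^2$ by finitely valued functions $Y_j$ of $Y$. The integrand in (12) is an infimum over bounded Lipschitz predictors, so it is upper semicontinuous along this sequence. It is also at most $\min\{\mathbb E\|Y_j\|^2,\,d/s^2\}$. The reverse Fatou lemma and the $W_2$-continuity of $w$ extend the bound to $Y$.

**Step 4: Sharpness.** Take $d=1$ and $Y=\mathbf 1\{Z>r\}$ with $r\ge1$, and put $p=\mathbb P(Z>r)$. Then $w(\mu)\ge pr$. For $s\le(1-\rho)r$, the integrand in (12) is at most $p$. For $s=(1-\rho)r+u$ with $u>0$, predict $Y$ by testing whether $Z_\beta+sY>r+u/2$. The error is at most
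$$p\,\mathbb P(\xi>u/2)+p\,e^{-ru/2}.$$
So $\mathcal A(\gamma_\beta)\le(1-\rho)pr+O(p)$, and $\mathcal A(\gamma_\beta)/w(\mu)\to1-\rho$ as $r\to\infty$. $\square$
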